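\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Ub}{\overline{\mathcal U}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\T}{T}

\title{A Short Analysis of History-Aware Tensor Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
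\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of He, Jiang, Jiang, Zhang and Zhang on history-aware adaptive regularization. Their $p$th-order method needs no Lipschitz constant, and it has iteration complexity $\cO(\epsilon^{-1/p})$ on convex composite problems and $\cO(\max\{\epsilon_g^{-(p+1)/p},\epsilon_H^{-(p+1)/(p-1)}\})$ on nonconvex ones. We obtain both bounds under the original assumptions and with the original constants. The main simplification is to choose the comparison point in the convex analysis \emph{after} the step, from the decrease that was actually achieved. There is then no nonlinear recurrence to solve and no sequence of weights to design. The same proof covers the cyclic and sliding-window variants and shows that they converge for every memory budget, so they need no upper bound on the Lipschitz constant. We also derive the $\cO(\epsilon^{-1/(p+1)})$ complexity of the accelerated variant, with a necessary correction of one constant.
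\end{abstract}

\section{Introduction}

\subsection{Motivation}
A tensor method minimizes a regularized Taylor polynomial at each iteration, and the appropriate amount of regularization depends on a Lipschitz constant that is rarely known. The history-aware adaptive regularization method (\texttt{HAR}) of \citet{he2025} uses the largest local Lipschitz estimate observed so far. Their main result, Theorems~3.1 and~3.2 of that paper, says that this rule attains the classical rates for convex and for nonconvex objectives.

The harder of the two cases is the convex one. Let $\delta_k$ be the optimality gap after $k$ iterations. Comparing a successful step with the points between the previous iterate and a minimizer gives, for a constant $c$,
\begin{equation}\label{eq:tau}
\delta_k\le(1-\tau)\delta_{k-1}+c\,\tau^{p+1},\qquad \forall\tau\in[0,1].
\end{equation}
We know of two established ways to choose $\tau$.

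The first is to minimize the right-hand side \citep{nesterov2006,nesterov2021,necoara2020}. The unconstrained minimizer may exceed $1$, which calls for a case distinction or a separate first step. The outcome is a nonlinear recurrence, which then has to be solved. \citet{he2025} take this route. They also prove that an auxiliary function is monotone, in order to carry the recurrence across unsuccessful iterations, and they refer to \citet{nesterov2021} for its solution.

The second is to prescribe $1-\tau=A_{k-1}/A_k$ for weights such as $A_k=k^{p+1}$, multiply by $A_k$, and bound the resulting weighted sum of errors \citep{doikov2020,doikov2021}. This is the shortest earlier argument that we know. It would apply to \texttt{HAR} after renumbering the successful iterations.

Since $\tau$ occurs only in the analysis, it may also depend on $\delta_k$. We take
\[
1-\tau=(\delta_k/\delta_{k-1})^{(p+1)/p}.
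\]
This choice is admissible for any descent step. Once a common factor is cancelled, \eqref{eq:tau} says that $\delta_k^{-1/p}$ exceeds $\delta_{k-1}^{-1/p}$ by at least a fixed amount, and this is the desired rate.

\subsection{Main contributions}
Section~\ref{sec:main} contains the complete proof of the main result. It uses only Taylor's remainder bounds and the optimality conditions at a minimizer. The choice above removes the optimization in $\tau$, the first-step case and the recurrence from the first route, and the weights and the error sum from the second. The resulting inequality does not involve the iteration number, so it makes no difference where the unsuccessful iterations fall. The nonconvex bound follows from the same one-step lemma. That part is shortened by known ideas, credited below, and we claim no new technique for it.

Two further sections treat the variants of \texttt{HAR}; the main proof does not depend on them. Section~\ref{sec:budget} handles the cyclic and sliding-window rules by one counting argument. It recovers Theorems~4.1--4.4 of \citet{he2025} and gives the same orders in the accuracy without their condition on the budget. Section~\ref{sec:acc} proves the accelerated rate. There we have to change a constant, since the bound in their Theorem~5.1 fails as printed (Remark~\ref{rem:constant}). All references to that paper concern its November 2025 version.

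\subsection{Related works}
\paragraph{High-order methods.}
The rates in question go back to \citet{nesterov2006} for $p=2$, and to \citet{birgin2017}, \citet{cartis2020} and \citet{nesterov2021} for general $p$. We follow the nonconvex papers in counting long steps. The quantity $\delta_k^{-1/p}$ is the usual tool for solving the convex recurrence. Our comparison point is closest to that of \citet{doikov2020}: it is their point with the counter $k$ replaced by the observed value $\delta_k^{-1/p}$. We have not seen this substitution elsewhere. Viewing a step as the exact minimization of the objective plus a small error function is due to \citet{mairal2013} for $p=1$ and to \citet{necoara2020} for higher orders. They assume that the error is nonnegative everywhere, whereas we use its sign at one point only.

\paragraph{Methods without line search.}
Stepsizes built from past curvature estimates were developed by \citet{malitsky2020}, \citet{li2025} and \citet{lan2024}, among others. The definition of a successful iteration and the count in Lemma~\ref{lem:count} come from \citet{yagishita2025}, and \citet{he2025} carried them over to tensor steps. The more recent adaptive schemes of \citet{marumo2026} and \citet{jerad2026} use other regularization rules.

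\section{Preliminaries}\label{sec:prelim}
Throughout, $p\ge1$ is an integer, norms are Euclidean or induced by the Euclidean norm, and the problem is
\[
\min_{x\in\reals^n}\ F(x)=f(x)+\psi(x).
\]
We assume that $\psi:\reals^n\to\reals\cup\{\infty\}$ is proper, closed and convex, that $F$ has a minimizer $x^\star$, and that $f$ is $p$ times continuously differentiable with
\[
\|\D^pf(x)-\D^pf(y)\|\le L_p\|x-y\|,\qquad\forall x,y\in\reals^n.
\]
We write $\partial F=\nabla f+\partial\psi$ and, for the iterates of any method below, $\delta_k=F(x^k)-F(x^\star)$.

\begin{definition}
A point $x$ is \emph{$\epsilon_g$-stationary} if $\dist(0,\partial F(x))\le\epsilon_g$. When $\psi\equiv0$ and $p\ge2$, it is \emph{$(\epsilon_g,\epsilon_H)$-stationary} if also $\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H$.
\end{definition}

Let $\T_p(\cdot\,;x)$ be the Taylor polynomial of $f$ of degree $p$ at $x$, and for $\sigma>0$ let
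\[
\Omega_p^\sigma(y;x)=\T_p(y;x)+\frac{\sigma}{(p+1)!}\|y-x\|^{p+1}.
\]
Derivatives of these functions are taken in $y$. The function $\Omega_p^\sigma(\cdot\,;x)+\psi$ is closed and coercive, so it has a minimizer. Taylor's formula gives the standard bounds \citep[see, e.g.,][]{nesterov2021}
\begin{equation}\label{eq:taylor}
\|\D^\ell f(y)-\D^\ell\T_p(y;x)\|\le\frac{L_p}{(p+1-\ell)!}\|y-x\|^{p+1-\ell},\qquad 0\le\ell\le\min\{p,2\}.
\end{equation}
The function $\|d\|^{p+1}/(p+1)!$ has gradient $\|d\|^{p-1}d/p!$. Its Hessian has eigenvalue $\|d\|^{p-1}/(p-1)!$ along $d$ and $\|d\|^{p-1}/p!$ orthogonally to $d$. Hence, by the triangle inequality,
\begin{equation}\label{eq:error}
\|\D^\ell\Omega_p^\sigma(y;x)-\D^\ell f(y)\|\le\frac{\sigma+L_p}{(p+1-\ell)!}\|y-x\|^{p+1-\ell},\qquad 0\le\ell\le\min\{p,2\}.
\end{equation}

\section{The Algorithm and Its Convergence Analysis}\label{sec:main}
Algorithm~\ref{alg:har} restates \texttt{HAR}. We add only the convention that a step of length zero has local estimate zero.

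\begin{algorithm}[ht]
\caption{\texttt{HAR} \citep{he2025}}\label{alg:har}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\dom\psi$, $H_0=M_0>0$, $\alpha>1$
\For{$k=1,2,\ldots$}
\State $M_k=\max\{M_{k-1},H_{k-1}\}$ \label{line:M}
\State $z^k\in\argmin_y\{\Omega_p^{\alpha M_k}(y;x^{k-1})+\psi(y)\}$ and $r_k=\|z^k-x^{k-1}\|$
\State $x^k\in\argmin\{F(x):x\in\{z^k,x^{k-1}\}\}$
\State $H_k=(p+1)!\,\big(f(z^k)-\T_p(z^k;x^{k-1})\big)/r_k^{p+1}$, or $H_k=0$ if $r_k=0$
\EndFor
\end{algorithmic}
\end{algorithm}

By construction, $\delta_k$ is nonincreasing. The analysis uses the constants
\[
\beta=\frac{\alpha+1}{2},\quad H_{\max}=\max\{H_0,L_p\},\quad \Ub=\Big\lceil\log_\beta\frac{H_{\max}}{H_0}\Big\rceil,\quad \Lambda=2\alpha H_{\max},\quad \eta=\frac{(\alpha-1)H_0}{2(p+1)!}.
\]
By \eqref{eq:taylor} we have $H_k\le L_p$ for $k\ge1$, and therefore
\begin{equation}\label{eq:range}
H_0\le M_k\le H_{\max}.
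\end{equation}
Iteration $k$ is \emph{successful} if $H_k\le\beta M_k$. Let $j(k)$ be the number of successful iterations among the first $k$.

\begin{lemma}\label{lem:count}
For every $k\ge0$, $j(k)\ge k-\Ub$.
\end{lemma}
\begin{proof}
The parameter $M_k$ never decreases, and each unsuccessful iteration multiplies it by more than $\beta$. Thus $\beta^{k-j(k)}H_0\le M_{k+1}\le H_{\max}$.
\end{proof}

\begin{lemma}\label{lem:step}
If iteration $k$ is successful, then
\begin{align}
F(x^k)+\eta\,r_k^{p+1}&\le F(y)+\frac{\Lambda}{(p+1)!}\|y-x^{k-1}\|^{p+1},\qquad\forall y\in\reals^n,\label{eq:zero}\\
\dist(0,\partial F(x^k))&\le\frac{\Lambda}{p!}\,r_k^p,\label{eq:one}\\
-\lambda_{\min}(\nabla^2F(x^k))&\le\frac{\Lambda}{(p-1)!}\,r_k^{p-1}\qquad\text{if $\psi\equiv0$ and $p\ge2$.}\label{eq:two}
\end{align}
In particular, $\delta_{k-1}-\delta_k\ge\eta\,r_k^{p+1}$.
\end{lemma}
\begin{proof}
Let $E=\Omega_p^{\alpha M_k}(\cdot\,;x^{k-1})-f$. The point $z^k$ minimizes $F+E$, so
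\[
F(z^k)+E(z^k)\le F(y)+E(y),\qquad-\nabla E(z^k)\in\partial F(z^k),\qquad\nabla^2F(z^k)\succeq-\nabla^2E(z^k),
\]
the last when $\psi\equiv0$ and $p\ge2$. By the definition of $H_k$ and success,
\[
E(z^k)=\frac{\alpha M_k-H_k}{(p+1)!}\,r_k^{p+1}\ge\eta\,r_k^{p+1}.
\]
Bound $E(y)$, $\nabla E(z^k)$ and $\nabla^2E(z^k)$ by \eqref{eq:error}, using $\alpha M_k+L_p\le\Lambda$. This gives \eqref{eq:zero}--\eqref{eq:two} with $z^k$ in place of $x^k$. The choice $y=x^{k-1}$ yields $F(z^k)+\eta\,r_k^{p+1}\le F(x^{k-1})$, which implies both $x^k=z^k$ and the last claim.
\end{proof}

\paragraph{The convex case.}
We apply \eqref{eq:zero} at a point determined by the ratio of two consecutive gaps.

\begin{theorem}[{\citealp[Theorem 3.1]{he2025}}]\label{thm:convex}
Let $f$ be convex and let $\{x:F(x)\le F(x^0)\}$ have diameter $R<\infty$. Then the iterates of Algorithm~\ref{alg:har} satisfy
\[
F(x^k)-F(x^\star)\le\frac{2\alpha H_{\max}R^{p+1}}{p!}\left(\frac{p+1}{k-\Ub}\right)^p,\qquad\forall k>\Ub.
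\]
\end{theorem}
\begin{proof}
Put $\Gamma=\Lambda(p+1)^pR^{p+1}/p!$. We may assume $\delta_k>0$. Let $i\le k$ be successful. Since $x^i$ is not optimal, \eqref{eq:one} gives $r_i>0$, so $\delta_i=\rho^p\delta_{i-1}$ for some $\rho\in(0,1)$. Take
\[
y=x^\star+\rho^{p+1}(x^{i-1}-x^\star).
\]
Then $F(y)-F(x^\star)\le\rho^{p+1}\delta_{i-1}=\rho\,\delta_i$ by convexity, and $\|y-x^{i-1}\|\le(1-\rho^{p+1})R\le(p+1)(1-\rho)R$. Hence \eqref{eq:zero} gives
\[
(1-\rho)\,\delta_i\le F(x^i)-F(y)\le\Gamma(1-\rho)^{p+1}.
\]
Cancel $1-\rho$ and take $p$th roots:
\[
\Gamma^{-1/p}\le(1-\rho)\,\delta_i^{-1/p}=\delta_i^{-1/p}-\delta_{i-1}^{-1/p}.
\]
No iteration decreases $\delta_i^{-1/p}$, so $\delta_k^{-1/p}\ge j(k)\,\Gamma^{-1/p}$. That is, $\delta_k\le\Gamma/j(k)^p$, and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:convex}, the gap is at most $\epsilon$ after $\Ub+\lceil(\Gamma/\epsilon)^{1/p}\rceil$ iterations, where $\Gamma=2\alpha H_{\max}(p+1)^pR^{p+1}/p!$.
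\end{corollary}

\paragraph{The nonconvex case.}
A short successful step ends at an almost stationary point, and there cannot be many long ones.

\begin{theorem}[{\citealp[Theorem 3.2]{he2025}}]\label{thm:nonconvex}
Let $\epsilon_g,\epsilon_H>0$. If $\psi\equiv0$ and $p\ge2$, then Algorithm~\ref{alg:har} reaches an $(\epsilon_g,\epsilon_H)$-stationary point within $\Ub+N$ iterations, where
\[
N=\left\lceil\frac{2(p+1)!\,(F(x^0)-F(x^\star))}{(\alpha-1)H_0}\max\left\{\Big(\frac{2\alpha H_{\max}}{p!\,\epsilon_g}\Big)^{\frac{p+1}{p}},\Big(\frac{2\alpha H_{\max}}{(p-1)!\,\epsilon_H}\Big)^{\frac{p+1}{p-1}}\right\}\right\rceil.
\]
For general $\psi$ and $p\ge1$, the same holds for $\epsilon_g$-stationarity, with the second entry of the maximum deleted.
\end{theorem}
\begin{proof}
If $\delta_0=0$, then $x^0$ qualifies. Otherwise $N=\lceil\delta_0/(\eta\,\bar r^{\,p+1})\rceil\ge1$, where
\[
\bar r=\min\big\{(p!\,\epsilon_g/\Lambda)^{1/p},\ ((p-1)!\,\epsilon_H/\Lambda)^{1/(p-1)}\big\}
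\]
and the second entry is again deleted in the general case. If $N$ successful iterations all had $r_i>\bar r$, they would lower $F$ by more than $N\eta\,\bar r^{\,p+1}\ge\delta_0$, which is impossible. So any $N$ successful iterations include one with $r_i\le\bar r$, and then $x^i$ qualifies by \eqref{eq:one} and \eqref{eq:two}. Finally, $j(\Ub+N)\ge N$ by Lemma~\ref{lem:count}.
\end{proof}

\section{Practical Variants with an Arbitrary Budget}\label{sec:budget}
To let the regularization decrease, \citet{he2025} fix an integer budget $\cB\ge1$ and replace Line~\ref{line:M} of Algorithm~\ref{alg:har} by a cyclic or a sliding-window rule:
\begin{align*}
\texttt{HAR-C}:\quad M_k&=\begin{cases}\max\{H_0,H_{k-1}\}&\text{if $\cB$ divides $k$},\\ \max\{M_{k-1},H_{k-1}\}&\text{otherwise},\end{cases}\\
\texttt{HAR-S}:\quad M_k&=\max\big(\{H_0\}\cup\{H_i:\max\{1,k-\cB\}\le i<k\}\big).
\end{align*}
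They use a known upper bound on $L_p$ to ensure $\cB>\Ub$. Both rules preserve \eqref{eq:range}, so Lemma~\ref{lem:count} is the only part of Section~\ref{sec:main} that needs a substitute. Both rules also satisfy $M_{k+1}\ge H_k$, and this makes the condition on $\cB$ unnecessary.

\begin{lemma}\label{lem:budget}
For \texttt{HAR-C} and \texttt{HAR-S} with any $\cB\ge1$,
\[
j(k)\ge J(k):=\max\left\{\frac{k-\Ub}{1+\Ub},\ k\Big(1-\frac{\Ub}{\cB}\Big)-\Ub\right\}.
\]
\end{lemma}
\begin{proof}
List the unsuccessful iterations up to $k$ in increasing order, and cut the list between neighbors $i<i'$ whenever $M_{i'}<H_i$. The first estimate in a piece exceeds $\beta H_0$, and neighbors within a piece satisfy $H_{i'}>\beta M_{i'}\ge\beta H_i$. All estimates are at most $H_{\max}$, so each piece has at most $\Ub$ members.

Consider a cut between $i$ and $i'$. Since $M_{i+1}\ge H_i$, we have $i'>i+1$, so the interval $(i,i']$ contains a successful iteration. It also contains a multiple of $\cB$, because $H_i$ has been forgotten: this requires a reset in \texttt{HAR-C}, and $i'-i>\cB$ in \texttt{HAR-S}. Different cuts give disjoint intervals. Therefore
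\[
k-j(k)\le\Ub\,\big(1+\min\{j(k),\,k/\cB\}\big),
\]
which rearranges to the claim.
\end{proof}

\begin{theorem}\label{thm:budget}
Run \texttt{HAR-C} or \texttt{HAR-S} with any $\cB\ge1$. Under the assumptions of Theorem~\ref{thm:convex},
\[
F(x^k)-F(x^\star)\le\frac{2\alpha H_{\max}R^{p+1}}{p!}\left(\frac{p+1}{J(k)}\right)^p,\qquad\forall k>\Ub.
\]
Without these assumptions, a point as in Theorem~\ref{thm:nonconvex} is reached within $\Ub+(1+\Ub)N$ iterations, and also within $\lceil(\Ub+N)/(1-\Ub/\cB)\rceil$ iterations if $\cB>\Ub$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:budget} in place of Lemma~\ref{lem:count} in the last sentence of the proofs of Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}.
\end{proof}

\begin{remark}
For $\cB>\Ub$, the second entry of $J(k)$ gives Theorems~4.1--4.4 of \citet{he2025}. The first entry shows that an arbitrary budget, even $\cB=1$, enlarges the complexity bounds of \texttt{HAR} by at most the logarithmic factor $1+\Ub$.
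\end{remark}

\section{Acceleration in the Convex Case}\label{sec:acc}
Algorithm~\ref{alg:acc} is the accelerated method of \citet{he2025}, except for the value of the constant $C$. We set
\[
A_k=k^{p+1},\qquad a_k=A_{k+1}-A_k,\qquad\kappa=\frac{p^p(\alpha+\beta)^{p+1}}{p!\,(\alpha-\beta)^p},\qquad C=2^{p+1}\kappa.
\]
The inner loop can raise the adaptive parameter after $v^k$ has been computed, so we give its running value a separate name, $m$.

\begin{algorithm}[ht]
\caption{\texttt{HAR-A} \citep{he2025}, with a modified constant $C$}\label{alg:acc}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0=v^0\in\dom\psi$, $s^0=0$, $H_0=M_0>0$, $\alpha>1$
\For{$k=0,1,\ldots$}
\State $y^k=(A_kx^k+a_kv^k)/A_{k+1}$ and $m=M_k$
\Loop
\State $x^{k+1}\in\argmin_y\{\Omega_p^{\alpha m}(y;y^k)+\psi(y)\}$ and $d=x^{k+1}-y^k$
\State $g=\nabla f(x^{k+1})-\nabla\Omega_p^{\alpha m}(x^{k+1};y^k)\in\partial F(x^{k+1})$
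\State $H_{k+1}=p!\,\big\|g+\frac{\alpha m}{p!}\|d\|^{p-1}d\big\|/\|d\|^p$, or $H_{k+1}=0$ if $d=0$
\State \textbf{if} $H_{k+1}\ge\beta m$ \textbf{then} $m=H_{k+1}$ \textbf{else break}
\EndLoop
\State $M_{k+1}=\max\{m,H_{k+1}\}$ and $s^{k+1}=s^k+a_kg$
\State $v^{k+1}=\argmin_x\{\inner{s^{k+1}}{x}+CM_{k+1}\|x-x^0\|^{p+1}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The vector in the definition of $H_{k+1}$ equals $\nabla f(x^{k+1})-\nabla\T_p(x^{k+1};y^k)$, so $H_{k+1}\le L_p$ by \eqref{eq:taylor}. Thus $M_k\le m\le M_{k+1}\le H_{\max}$. Each repetition multiplies $m$ by at least $\beta$, so $k$ iterations solve at most $k+\Ub$ subproblems.

We use the uniform convexity of a power of the norm \citep[Lemma~4]{nesterov2008}:
\begin{equation}\label{eq:uniform}
\|y\|^{p+1}\ge\|x\|^{p+1}+(p+1)\|x\|^{p-1}\inner{x}{y-x}+2^{1-p}\|y-x\|^{p+1},\qquad\forall x,y\in\reals^n.
\end{equation}
The function $\phi_k$ below is the estimating function of \citet{nesterov2008,nesterov2021}, in the adaptive form of \citet{he2025}, up to an additive constant. Controlling iterates through their largest distance from the starting point is also a familiar device; see, e.g., \citet{ivgi2023}.

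\begin{theorem}\label{thm:acc}
If $f$ is convex, then the iterates of Algorithm~\ref{alg:acc} satisfy
\[
F(x^k)-F(x^\star)\le CH_{\max}\left(\frac{4\|x^0-x^\star\|}{k}\right)^{p+1},\qquad\forall k\ge1.
\]
\end{theorem}
\begin{proof}
Translate so that $x^0=0$. The point $v^k$ minimizes
\[
\phi_k(x)=\inner{s^k}{x-x^\star}+CM_k\|x\|^{p+1}.
\]
Let $P_k=A_k\delta_k-\phi_k(v^k)$, so that $P_0=0$. Consider the values $m,d,g$ when the inner loop of iteration $k$ ends, and put $t=(k+1)\|d\|$ and $w=\|v^{k+1}-v^k\|$. The exit test $H_{k+1}<\beta m$ gives
\[
\inner{g}{d}\le-\frac{(\alpha-\beta)m}{p!}\|d\|^{p+1},\qquad\|g\|\le\frac{(\alpha+\beta)m}{p!}\|d\|^p.
\]
Since $a_k\le(p+1)(k+1)^p$, it follows that
\begin{equation}\label{eq:young}
A_{k+1}\inner{g}{d}+a_k\|g\|w\le\frac{m}{p!}\big((p+1)(\alpha+\beta)t^pw-(\alpha-\beta)t^{p+1}\big)\le\kappa M_{k+1}w^{p+1};
\end{equation}
the middle expression is largest at $t=p(\alpha+\beta)w/(\alpha-\beta)$. Convexity of $F$ and \eqref{eq:uniform} give, respectively,
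\begin{align*}
A_{k+1}\delta_{k+1}-A_k\delta_k&\le\inner{g}{A_{k+1}x^{k+1}-A_kx^k-a_kx^\star}=A_{k+1}\inner{g}{d}+a_k\inner{g}{v^k-x^\star},\\
\phi_{k+1}(v^{k+1})-\phi_k(v^k)&\ge a_k\inner{g}{v^{k+1}-x^\star}+2^{1-p}CM_kw^{p+1}+C(M_{k+1}-M_k)\|v^{k+1}\|^{p+1}.
\end{align*}
Subtract, and use \eqref{eq:young}, $2^{1-p}C\ge\kappa$, and $\kappa w^{p+1}\le\frac C2(\|v^k\|^{p+1}+\|v^{k+1}\|^{p+1})$:
\[
P_{k+1}-P_k\le(M_{k+1}-M_k)\big(\kappa w^{p+1}-C\|v^{k+1}\|^{p+1}\big)\le\frac C2(M_{k+1}-M_k)\|v^k\|^{p+1}.
\]

Now fix $k$ and let $V=\max_{i\le k}\|v^i\|$. Summation gives $P_i\le\frac C2M_iV^{p+1}$ for all $i\le k$. Choose $i\le k$ with $\|v^i\|=V$. Optimality of $v^i$ means $s^i=-(p+1)CM_i\|v^i\|^{p-1}v^i$, so
\[
CM_iV^p\big(pV-(p+1)\|x^\star\|\big)\le-\phi_i(v^i)\le P_i\le\frac C2M_iV^{p+1}.
\]
Hence $V\le\frac{p+1}{p-1/2}\|x^\star\|\le4\|x^\star\|$. Finally,
\[
A_k\delta_k\le P_k+\phi_k(x^\star)\le CM_k\big(\tfrac12V^{p+1}+\|x^\star\|^{p+1}\big)\le CH_{\max}(4\|x^\star\|)^{p+1}.\qedhere
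\]
\end{proof}

\begin{remark}\label{rem:constant}
Theorem~5.1 of \citet{he2025} asserts $\delta_k\le C_pH_{\max}\|x^0-x^\star\|^{p+1}/k^{p+1}$ for the choice
\[
C=C_p:=\frac{(p+1)^{(3p+1)/2}(p-1)^{(3p-1)/2}}{2^p(\alpha^2-\beta^2)^{(p-1)/2}}.
\]
This constant is $0$ for $p=1$, and for $p\ge2$ it tends to $0$ as $\alpha\to\infty$. Take $f(x)=x^2/2$ on $\reals$, $\psi\equiv0$ and $x^0=H_0=1$, so that $H_{\max}=1$. The iterate $x^1$ does not depend on $C$ and tends to $x^0$ as $\alpha\to\infty$. Thus $\delta_1\to1/2$, and the asserted bound fails for large $\alpha$. Theorem~\ref{thm:acc} shows that the order $\cO(k^{-(p+1)})$ holds once the constant is changed.
\end{remark}

\section{Conclusion}
We have reproved the convex and nonconvex guarantees of \texttt{HAR}, with their original constants, from a one-step lemma and a count of unsuccessful iterations. Choosing the comparison point from the observed decrease reduces the convex analysis to a single cancellation. The memory rule enters only through the range of $M_k$ and the count, which is why the cyclic and sliding-window methods converge for every budget. We do not know whether the factor $1+\Ub$ is necessary when the budget is small.

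\end{document}
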